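# Exact Dimensional Reduction for Random Elastic Manifolds by Gaussian Comparison of Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of an elastic manifold with $N$-component displacements in a smooth Gaussian potential. Dimensional reduction predicts that it has the same law as in Larkin's model, where the potential is replaced by a constant random force. We determine the threshold for this prediction, for every elasticity matrix. On one side, the two laws agree in total variation up to the number of sites times $Ce^{-cN}$. On the other side, they are asymptotically singular. On $\mathbb Z^d$, we also obtain an exponentially small error per site in arbitrarily large volumes, for every mass above the Larkin mass and for the weakly disordered massless model in $d\ge5$. The proof builds on Panahi's comparison principle for zeros of Gaussian processes, which we adapt to a field that may have several zeros.

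## 1 Introduction

A basic question about disordered media is how an elastic object, such as an interface or a vortex lattice, settles in a random potential. Larkin [1] replaced the potential by a random force independent of the displacement, which makes the ground state Gaussian. Efetov and Larkin [2] found that the corrections to this approximation cancel at every order of perturbation theory. This cancellation is called *dimensional reduction* [3]. The perturbation series counts all equilibria with signs, so it need not describe the ground state, and it gives wrong answers at large scales below four dimensions [4]. For many components, physical theories predict that it is valid precisely above a critical confinement, the *Larkin mass* [5, 6].

The rigorous results that reach this threshold let $N\to\infty$ on a fixed lattice and compute leading-order quantities [7, 8]. They do not see the cancellation at higher orders, and they do not allow the volume to grow first. In this paper, we prove the prediction in both respects. Our starting point is an idea that Panahi [9] introduced for training algorithms: the law of the unique zero of a Gaussian process depends only on two moments of the process at a single point. Our contributions are as follows.

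1. We prove dimensional reduction in total variation, with an error exponentially small in $N$ (Theorem 1). The constants are uniform over elasticity matrices that satisfy one spectral condition.
2. We show that this condition is sharp for every elasticity matrix (Theorem 2).
3. We replace the uniqueness hypothesis of [9], which fails here, by a weight on the zeros. The weight is constructed from a matrix diffusion without drift (Proposition 2).
4. We treat the lattice model in all volumes at fixed $N$, including the massless case above four dimensions (Theorem 3).

## 2 Problem formulation

### 2.1 Disorder Model

Let $\Omega$ be a finite set of sites and $n=N|\Omega|$. Let $(V_x)_{x\in\Omega}$ be independent centered Gaussian fields on $\mathbb R^N$ with
$$
\mathbb E[V_x(v)V_x(v')]=NB\big(|v-v'|^2/N\big),\qquad B(s)=\int e^{-\lambda s}\,\nu(d\lambda).
$$
Here $\nu$ is a nonzero finite measure on $(0,\infty)$ with a finite fourth moment. Thus $B$ is decreasing and convex, and the fields are $C^3$. We put
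$$
\sigma^2=-2B'(0),\qquad b=4B''(0),\qquad V(u)=\sum_xV_x(u_x),\quad u\in\mathbb R^n.
$$
The field $V$ is stationary. At any one point, its odd derivatives are independent of its even derivatives, and $\nabla V(0)\sim\mathsf N(0,\sigma^2I)$. The Hessian $W=\nabla^2V(0)$ is block diagonal with independent blocks $W_x$, and
$$
\mathbb E[(W_x)_{ij}(W_x)_{kl}]=\frac bN(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\qquad \mathbb E[V(0)W]=-\sigma^2I.\tag{1}
$$

### 2.2 Elastic Energy

Let $A$ be any positive definite $\Omega\times\Omega$ matrix and $G=A^{-1}$. Both act componentwise on $\mathbb R^n$. We write $\operatorname{Tr}$ for the trace over $\Omega$, and $\operatorname{tr}$ for traces on $\mathbb R^N$ or $\mathbb R^n$. The energy is
$$
H(u)=\tfrac12\langle u,Au\rangle+V(u).
$$
We denote its minimum by $E_*$ and its minimizer by $u^*$, which is almost surely unique (Lemma 3). The ground state is a zero of
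$$
\nabla H(u)=\underbrace{\nabla V(u)}_{\phi(u)}+\underbrace{Au}_{\rho_0(u)} .
$$
We denote the set of all zeros by $\mathcal Z$. Our goal is to find the law of $u^*$.

## 3 Main Result

### 3.1 Alternative Process

The alternative process is the constant field $\psi(u)=\sigma g$, with $g\sim\mathsf N(0,I_n)$. It corresponds to Larkin's energy $H_L(u)=\frac12\langle u,Au\rangle+\sigma\langle g,u\rangle$. The zero of $\psi+\rho_0$ and the mean minimum of $H_L$ are
$$
u^L=-\sigma Gg,\qquad e_L=-\tfrac12\sigma^2N\operatorname{Tr}G.
$$
The fields $\phi$ and $\psi$ have the same covariance at each point, and each is uncorrelated with its own derivative there. These are the matching conditions of [9, Theorem 4]. That theorem would identify the laws of $u^*$ and $u^L$ if the interpolating fields almost surely had a unique nondegenerate zero. This fails for every $A$ and $N$.

### 3.2 Main Theorem

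Let $G\circ G$ be the matrix with entries $G_{xy}^2$. We define the *Larkin parameter*
$$
\kappa(A)=b\,\|G\circ G\|_{\rm op}.
$$
For $A=\mu-\Delta$ on a torus, it equals $b\,|\Omega|^{-1}\operatorname{Tr}(\mu-\Delta)^{-2}$, and the equation $\kappa(A)=1$ defines the Larkin mass.

**Theorem 1.** *Fix $\kappa<1$. There are $C,c>0$, depending only on $B$ and $\kappa$, such that for all $N$, $\Omega$ and $A$ with $\kappa(A)\le\kappa$,*
$$
d_{\rm TV}(u^*,u^L)\le C|\Omega|e^{-cN},\qquad 0\le\mathbb EE_*-e_L\le C|\Omega|^2e^{-cN}.
$$

Here $d_{\rm TV}$ is the total variation distance between the laws. In particular, no bounded observable of the ground state has a correction at any order in $1/N$, even when the number of sites grows at a small exponential rate.

### 3.3 Sharpness

**Theorem 2.** *Fix $A$ with $\kappa(A)>1$. There is $c>0$ such that, for all large $N$,*
$$
d_{\rm TV}(u^*,u^L)\ge1-e^{-cN},\qquad \mathbb EE_*-e_L\ge cN.
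$$

The proof is given in Appendix B.

## 4 Approximation in Large Volumes

The bound in Theorem 1 becomes trivial when $|\Omega|$ exceeds $e^{cN}$. In that regime we use the energy to control a transport distance. We need two standard facts about continuous centered Gaussian processes with a deterministic shift $m$ [10, Chapter 2].

- **Sudakov–Fernique.** If $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Y'_s-Y'_t)^2$ for all $s,t$, then $\mathbb E\sup(Y+m)\le\mathbb E\sup(Y'+m)$.
- **Concentration.** If $\operatorname{Var}Y_t\le v$ for all $t$ and $\sup(Y+m)$ is finite, then this supremum deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2v}$.

**Proposition 1.** *For every $A$ and $N$, there is a coupling of $u^*$ and $u^L$ such that*
$$
\tfrac12\,\mathbb E\langle u^*-u^L,A(u^*-u^L)\rangle\le\mathbb EE_*-e_L.
$$
*In particular, $\mathbb EE_*\ge e_L$.*

*Proof.* Convexity of $B$ gives $\mathbb E(V(u)-V(u'))^2\le\sigma^2|u-u'|^2$. Hence, for bounded continuous $f$, Sudakov–Fernique yields
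$$
\mathbb EE_*+\mathbb Ef(u^*)\ge\mathbb E\inf(H+f)\ge\mathbb E\inf(H_L+f)
=e_L+\mathbb E\inf_u\Big[f(u)+\tfrac12\langle u-u^L,A(u-u^L)\rangle\Big].
$$
Move $\mathbb Ef(u^*)$ to the right and take the supremum over $f$. Kantorovich duality [11, Theorem 5.10] gives the coupling. ∎

We combine this with a decomposition of the lattice in Section 6.

## 5 Proof of Theorem 1

Dividing $H$ by $\sqrt b$, we assume $b=1$ in this section and in Appendix A. Then $G_{xx}\le1$, so $\|G\|\le|\Omega|$ and $|e_L|\le Cn$. Also $e_L\le\mathbb EE_*\le\mathbb EH(0)=0$. We may therefore assume that $N$ is large.

We call a quantity *negligible* if its absolute value is at most $Cn^Ce^{-cN}$, with constants depending only on $B$ and $\kappa$. We write $a\simeq a'$ if $a-a'$ is negligible.

We will use a crude growth bound. The variable
$$
\Xi=\sup_u\,(1+|u|)^{-1/2}\sum_{j=0}^3\|\nabla^jV(u)\|
$$
satisfies
$$
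\mathbb E\,\Xi\le n^{C},\qquad \mathbb P(\Xi>n^{C})\simeq0.\tag{2}
$$
Indeed, each partial derivative of $V_x$ of order at most three has bounded variance, and its canonical metric is at most $C\sqrt N|v-v'|$. Dudley's entropy bound shows that its expected supremum on $\{|v|\le2^j\}$ is at most $CN\sqrt{j+1}$. Summing over $j$ with weights $2^{-j/2}$, and then using concentration and a union bound, gives (2).

### 5.1 A Weighted Comparison Lemma for Zeros

Let $M=\det(I+GW)$. The following is the Kac–Rice formula, in a form that uses stationarity.

**Lemma 1.** *For every nonnegative measurable functional $\Psi$,*
$$
\mathbb E\sum_{u\in\mathcal Z}\Psi(V(u+\cdot))=\mathbb E\big[|M|\,\Psi(V)\big].\tag{3}
$$
*In particular, for every measurable $\chi\ge0$ and Borel set $F$,*
$$
\mathbb E\sum_{u\in\mathcal Z\cap F}\chi(\nabla^2V(u))=\mathbb E\big[|M|\chi(W)\big]\;\mathbb P(u^L\in F).\tag{4}
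$$

*Proof.* Let $T(u)=u+G\nabla V(u)$ and $\Sigma(v)=\sum_{T(u)=v}\Psi(V(u+\cdot))$. The sum $\Sigma(v)$ is $\Sigma(0)$ evaluated for the field $V(v+\cdot)$, so its mean does not depend on $v$. For a probability density $p$, the area formula and stationarity give
$$
\mathbb E\Sigma(0)=\mathbb E\int p(T(u))\,|\det T'(u)|\,\Psi(V(u+\cdot))\,du
=\mathbb E\Big[|M|\Psi(V)\int p(u+G\nabla V(0))\,du\Big].
$$
This proves (3). A zero satisfies $u=-G\nabla V(u)$, and $\nabla V(0)$ is independent of $W$. This gives (4). ∎

Thus any weight that depends only on the Hessian produces a multiple of the Larkin law. We seek one that places almost unit mass on the ground state and almost none elsewhere.

### 5.2 Choice of the Weight

For a function $\chi$ of block diagonal symmetric matrices, let $|\nabla\chi|$ denote its pointwise Lipschitz constant in operator norm.

**Proposition 2.** *There is a Lipschitz function $\chi$ with values in $[0,1]$, supported in $\{Y:A+Y\succeq(Cn)^{-1}I\}$, such that*

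1. $\mathbb E[M\chi(W)]\simeq1$;
2. $\mathbb E[|M|\,|\nabla\chi|(W)]\simeq0$;
3. $\mathbb E[M\chi(W)\max(V(0),-n^2)]\simeq2e_L$.

This is where $\kappa<1$ is needed. The proof is given in Appendix A. We write
$$
\chi_u=\chi(\nabla^2V(u)),\qquad \mathcal N(V)=\sum_{u\in\mathcal Z}\chi_u.
$$

**Lemma 2.** $\mathbb E|\mathcal N(V)-1|\simeq0$.

*Proof.* We use the rotation argument of Maurey and Pisier [12]. Let $V'$ be an independent copy of $V$, and put $V^\theta=V\cos\theta+V'\sin\theta$. For each $\theta$, the derivative $\dot V^\theta$ is an independent copy of $V^\theta$.

Since $\Xi<\infty$ for both fields, the zeros of $Au+\nabla V^\theta(u)$ lie in a bounded set, uniformly in $\theta$. Those whose Hessian lies in the support of $\chi$ are nondegenerate. By compactness and the implicit function theorem, they lie locally on finitely many $C^1$ branches, along which
$$
\dot u=-(A+\nabla^2V^\theta(u))^{-1}\nabla\dot V^\theta(u).
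$$
Hence $\theta\mapsto\mathcal N(V^\theta)$ is Lipschitz. Its derivative is bounded almost everywhere by
$$
\sum_{u}|\nabla\chi|(\nabla^2V^\theta(u))\Big(\|\nabla^2\dot V^\theta(u)\|+Cn\,\|\nabla^3V^\theta(u)\|\,|\nabla\dot V^\theta(u)|\Big),
$$
where the sum runs over the zeros at angle $\theta$. Integrate over $\dot V^\theta$ and then apply (3). Since $\nabla^3V(0)$ is independent of $W$, the expectation is at most $n^C\,\mathbb E[|M||\nabla\chi|(W)]\simeq0$.

Integration over $\theta\in[0,\pi/2]$ gives $\mathbb E|\mathcal N(V)-\mathcal N(V')|\simeq0$. Finally, $\mathbb E\mathcal N\simeq1$ by (4), and Jensen's inequality completes the proof. ∎

The next lemma uses the statistical tilt symmetry [13]. It holds for every $A$.

**Lemma 3.** *For $\eta>0$,*
$$
\mathbb E\operatorname{diam}\{H\le E_*+\eta\}\le n\sqrt\eta\,\big(2+\max_xG_{xx}\big).
$$
*In particular, the minimizer is almost surely unique.*

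*Proof.* Let $E(f)=\min_u[H(u)-\langle f,u\rangle]$. Translating $u$ by $Gf$ shows that $\mathbb EE(f)=\mathbb EE_*-\frac12\langle f,Gf\rangle$. For $u,u'$ in the sublevel set,
$$
E(f)+E(-f)\le2E_*+2\eta-\langle f,u-u'\rangle.
$$
Therefore $\mathbb E\sup_{u,u'}\langle f,u-u'\rangle\le2\eta+\langle f,Gf\rangle$. Take $f$ to be $\sqrt\eta$ times a coordinate vector, and sum over the coordinates. ∎

### 5.3 Proof of Theorem 1

**The weighted zeros have nearly minimal energy.** Let $\hat E$ be $E_*$ clipped to $[-n^2,n^2]$, and let
$$
\hat H(u)=\tfrac12\langle u,Au\rangle+\max(V(u),-n^2).
$$
Then $\hat H\ge\max(H,-n^2)\ge\hat E$. At a zero, $\langle u,Au\rangle=\langle\nabla V(u),G\nabla V(u)\rangle$. By (3), independence and Proposition 2,
$$
\mathbb E\sum_{u\in\mathcal Z}\chi_u\hat H(u)\simeq-e_L+2e_L=e_L.
$$
Lemma 2 and concentration give $\mathbb E[\mathcal N\hat E]\simeq\mathbb E\hat E\simeq\mathbb EE_*$. Consequently,
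$$
\mathbb E\sum_{u\in\mathcal Z}\chi_u\big(\hat H(u)-\hat E\big)+\big(\mathbb EE_*-e_L\big)\simeq0.\tag{5}
$$
Both terms are nonnegative, the second by Proposition 1. Hence both are negligible.

**The weight is on the ground state.** Let $\varepsilon>0$ be a negligible upper bound for the first term of (5). For a large constant $C'$, let $\mathcal A$ be the event that
$$
|E_*|\le n^2,\qquad\Xi\le n^C,\qquad\operatorname{diam}\{H\le E_*+\sqrt\varepsilon\}\le n^{-C'}.
$$
Concentration, (2) and Lemma 3 give $\mathbb P(\mathcal A)\simeq1$.

On $\mathcal A$, the inequality $|u|\le\|G\||\nabla V(u)|$ confines all zeros to a ball of polynomial radius in $n$. On this ball, $\nabla^2H$ has a polynomial Lipschitz constant. Suppose that $u\in\mathcal Z$ has $\chi_u>0$ and $\hat H(u)\le\hat E+\sqrt\varepsilon$. Then $|u-u^*|\le n^{-C'}$ and $\nabla^2H(u)\succeq(Cn)^{-1}I$. If $C'$ is large enough, $H$ is strictly convex on the segment from $u$ to $u^*$. Both endpoints are critical, so $u=u^*$.

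By (5), the zeros with $\hat H(u)>\hat E+\sqrt\varepsilon$ have expected total weight at most $\sqrt\varepsilon$. It follows that
$$
1\ge\mathbb E\chi_{u^*}\ge\mathbb P(\mathcal A)-\mathbb E|\mathcal N-1|-\sqrt\varepsilon\simeq1.
$$

**Conclusion.** For every Borel set $F$, (4) gives
$$
\mathbb P(u^*\in F)\le\mathbb E[M\chi(W)]\,\mathbb P(u^L\in F)+\mathbb E[1-\chi_{u^*}].
$$
Thus $d_{\rm TV}(u^*,u^L)$ is negligible. Both this distance and $(\mathbb EE_*-e_L)/n$ are also bounded by a constant. Taking a suitable root of the negligible bound, and decreasing $c$, bounds each by $C|\Omega|e^{-cN}$. This proves both assertions. ∎

## 6 Example: The Lattice Elastic Manifold

Let $\Omega\subset\mathbb Z^d$ be finite, $\mu\ge0$, and $A=\mu-\Delta$ with zero boundary values. That is,
$$
\langle u,Au\rangle=\mu\sum_x|u_x|^2+\sum_{\text{edges }xy}|u_x-u_y|^2,
$$
with $u=0$ outside $\Omega$. Put
$$
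I_d(\mu)=\int_{[-\pi,\pi]^d}\Big(\mu+\sum_{i=1}^d(2-2\cos k_i)\Big)^{-2}\frac{dk}{(2\pi)^d}.
$$
This integral is finite exactly when $\mu>0$ or $d\ge5$.

**Theorem 3.** *Suppose that $bI_d(\mu)<1$. There are $C,c>0$, depending only on $B,d,\mu$, such that for all $N$ and all finite $\Omega$ we have $d_{\rm TV}(u^*,u^L)\le C|\Omega|e^{-cN}$, and some coupling satisfies*
$$
\frac1{|\Omega|}\,\mathbb E\langle u^*-u^L,A(u^*-u^L)\rangle\le Ce^{-cN}.
$$
*If instead $bI_d(\mu)>1$, the conclusions of Theorem 2 hold for every sufficiently large cube.*

*Proof.* By the random walk representation, the Green function $G_\Omega$ is entrywise nonnegative and increases to the Green function $G_\infty$ of $\mathbb Z^d$. Also $\sum_yG_\infty(0,y)^2=I_d(\mu)$. Bounding row sums gives $\kappa(A)\le bI_d(\mu)$. Testing against the constant vector shows that $\kappa(A)\to bI_d(\mu)$ along growing cubes. Theorems 1 and 2 therefore give every assertion except the coupling.

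Fix an integer $\ell$ and a residue $j$. Obtain $\Omega'$ from $\Omega$ by deleting all sites that have a coordinate congruent to $j$ modulo $\ell$. The components of $\Omega'$ have at most $\ell^d$ sites. Evaluate $H$ at the configuration that vanishes on the deleted sites and is the ground state on each component. Theorem 1 gives
$$
\mathbb EE_*\le-\tfrac12\sigma^2N\operatorname{Tr}G_{\Omega'}+C\ell^d|\Omega|e^{-cN}.
$$
If $x$ is at distance $r$ from the deleted hyperplanes, the strong Markov property gives
$$
G_\Omega(x,x)-G_{\Omega'}(x,x)\le\max_{|y|\ge r}G_\infty(0,y)\le\frac C{1+r}.
$$
For a uniformly chosen $j$, the probability that $r\le\sqrt\ell$ is at most $C\ell^{-1/2}$. Averaging over $j$, we obtain
$$
\mathbb EE_*-e_L\le C|\Omega|\big(N\ell^{-1/2}+\ell^de^{-cN}\big).
$$
Take $\ell=\lceil e^{cN/2d}\rceil$ and apply Proposition 1. ∎

The coupling bound survives the limit $|\Omega|\to\infty$ at fixed $N$. It controls the displacements when $\mu>0$, and their gradients when $\mu=0$. For $\mu=0$ and $d\le4$, the parameter $\kappa(A)$ increases without bound with the side of the cube. The side at which it crosses one is then a sharp Larkin length.

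## 7 Literature review

**Elastic Manifolds.** The large-$N$ theory is due to Mézard and Parisi [5], and its relation to dimensional reduction was studied by Le Doussal and Wiese [6]. Following Fyodorov and Le Doussal [14], Ben Arous, Bourgade and McKenna [7] proved, on a fixed lattice, that the mean number of critical points is subexponential in $N$ above the Larkin mass and exponential below it. Ben Arous and Kivimae computed the limiting free energy and the replica symmetric region [8], and studied the high-dimensional polymer [15]. At fixed $N$, Dembin, Elboim, Hadas and Peled [16] bound the fluctuations of the ground state and prove localization for $d\ge5$.

For a single site, the mean number of critical points is known to tend to one above the threshold [17, 18]. Together with (4), this already gives convergence in total variation when $|\Omega|=1$. A subexponential count does not suffice for that argument. We know of no earlier identification of the full ground state law for an extended manifold.

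**Gaussian Comparison.** The comparison of zeros through moments at one point comes from [9]. The signed counting behind it is familiar from supersymmetry [3] and from Euler characteristic formulas [10]. The inequality $\mathbb EE_*\ge e_L$ is the usual replica symmetric bound. Appendix B adapts Guerra's one-step bound [19] and Toninelli's expansion of it [20].

**Matrix Flows.** Following a resolvent along a Brownian path is an established method in random matrix theory; see [21]. The soft maximum in Appendix A is a homogeneous variant of the barrier of Batson, Spielman and Srivastava [22], which Lee and Vempala [23] used for a matrix diffusion.

## 8 Concluding remarks

The parameter $\kappa(A)$ decides whether the ground state has the Larkin law at large $N$. The proof never bounds the total number of critical points. It identifies a weighted family of zeros with the Larkin law, and then shows that their energy attains a universal lower bound. We have not treated the critical case $\kappa(A)=1$, and we have not determined the optimal constant $c$. The results also say little about small $N$, such as interfaces with $N=1$.

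## Appendix A. Proof of Proposition 2

Recall that $b=1$. Applying the Perron–Frobenius theorem to each irreducible block of $G\circ G$, we find weights $w_x>0$ with
$$
\sum_yG_{xy}^2w_y\le\kappa w_x.
$$
Let $D=\operatorname{diag}(w_x)$. For a block diagonal symmetric $Y$ with $A+Y\succ0$, define
$$
R=(A+Y)^{-1},\qquad S=RDR,\qquad s(Y)=\max_x\frac{\operatorname{tr}S_{xx}}{Nw_x},\qquad k(Y)=\max_x\frac{\|S_{xx}\|}{w_x},
$$
where subscripts denote $N\times N$ blocks. For other $Y$, set $k(Y)=\infty$. The definition of $S$ and its positivity give
$$
\sum_yw_yR_{xy}R_{yx}=S_{xx},\qquad S_{xy}S_{yx}\preceq kw_yS_{xx}.\tag{6}
$$
In particular, $\|R_{xx}\|\le\sqrt k$, so
$$
\|R\|\le\operatorname{tr}R\le n\sqrt k.\tag{7}
$$
Hence $k$ is continuous with values in $(0,\infty]$.

Fix $\epsilon\in(0,0.1)$ with $\kappa_1:=\kappa e^{2\epsilon}<1$, and put
$$
s_*=\frac1{1-\kappa_1},\qquad p=\lceil500s_*\rceil,\qquad K=4^ps_*.
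$$
We assume $N\ge6K/\epsilon$.

### A.1 Change of measure

Let $(Z_t,W_t)_{t\le1}$ be a Brownian motion whose endpoint has the law of $(V(0),W)$. Evaluate $R,S,s,k$ at $W_t$. Let $\tau$ be the first time that $k=3K$, capped at $1$.

By (1), for every symmetric matrix $Y$,
$$
dW\,Y\,dW=\operatorname{tr}(Y\,dW)\,dW=\Gamma[Y]\,dt,
$$
where $\Gamma[Y]$ is block diagonal with blocks $N^{-1}\big((\operatorname{tr}Y_{xx})I+2Y_{xx}\big)$. The two second-order terms in Itô's formula for $M_t=\det(I+GW_t)$ therefore cancel, and
$$
dM=M\operatorname{tr}(R\,dW)\qquad(t\le\tau).
$$
Since $R$ is bounded until $\tau$, the measure $\tilde{\mathbb P}=M_\tau\mathbb P$ is a probability measure. By Girsanov's theorem and (1),
$$
W_t=\tilde W_t+\int_0^{t\wedge\tau}\Gamma[R]\,dt',\qquad Z_t=\tilde Z_t-\sigma^2\int_0^{t\wedge\tau}\operatorname{tr}R\,dt',\tag{8}
$$
where $(\tilde Z,\tilde W)$ has the original Brownian law under $\tilde{\mathbb P}$. The drift of $W$ cancels the Itô correction for the inverse. Until $\tau$, we obtain
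$$
dR=-R\,d\tilde W R,\qquad dS=-R\,d\tilde W S-S\,d\tilde W R+R\,\Gamma[S]R\,dt.\tag{9}
$$

**Lemma 4.** $\tilde{\mathbb P}\big(\max_{t\le1}k(W_t)\ge K\big)\le C|\Omega|e^{-cN}$.

### A.2 Proof of Lemma 4

**Drift and noise of one block.** Fix $x$ and write $X=S_{xx}$. Since $\Gamma[S]\preceq(s+2k/N)D$, the drift of $X$ is at most $(s+\epsilon)X$ in the semidefinite order. Its martingale part is
$$
dU=-\sum_y\big(R_{xy}\,d\tilde W_yS_{yx}+S_{xy}\,d\tilde W_yR_{yx}\big).
$$
For any matrices $C_1,C_2$, (1) and Cauchy–Schwarz bound both $\|C_1d\tilde W_yC_2\|_F^2$ and $(\operatorname{tr}C_1d\tilde W_yC_2)^2$ by $\frac3N\|C_1\|_F^2\|C_2\|_F^2\,dt$. Summing over the independent blocks and using (6), we find, for symmetric $C_1,C_2$,
$$
\|C_1\,dU\,C_2\|_F^2,\ \ (\operatorname{tr}C_1\,dU\,C_2)^2\ \le\ \frac{12k}N\operatorname{tr}(C_1^2X)\operatorname{tr}(C_2^2X)\,dt.\tag{10}
$$

**The trace.** Taking $C_1=C_2=I$ gives
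$$
d\log\operatorname{tr}X\le(s+\epsilon)\,dt+dm,\tag{11}
$$
where $m$ is a martingale with $d\langle m\rangle\le12k\,dt/N$.

**The operator norm.** For $\eta>0$, let $z=z_\eta(X)>\|X\|$ be the unique solution of
$$
\operatorname{tr}X(z-X)^{-1}=N\eta.
$$
It is smooth in $X\succ0$, and
$$
\|X\|<z\le\|X\|+\frac{\operatorname{tr}X}{N\eta}.\tag{12}
$$
Put $Q=(z-X)^{-1}$, $\Theta=\operatorname{tr}Q^2X$ and $q(Y)=\|QYQ^{1/2}\|_F^2$. Differentiating $\operatorname{tr}(I-X/z)^{-1}=N(1+\eta)$ twice in a symmetric direction $Y$ gives
$$
\frac{z'}z=\frac{\operatorname{tr}Q^2Y}\Theta,\qquad
\frac{z''}{2z}=\frac1\Theta\,q\Big(Y-\frac{z'}zX\Big)\le\frac{2q(Y)}\Theta+2N\eta\Big(\frac{z'}z\Big)^2.
$$
The last step uses $q(X)=\operatorname{tr}Q^3X^2\le\Theta\operatorname{tr}QX=\Theta N\eta$. By (10),
$$
q(dU)\le12k\eta\,\Theta\,dt,\qquad(\operatorname{tr}Q^2dU)^2\le12k\,\Theta^2dt/N.
$$
Itô's formula now yields
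$$
d\log z_\eta(X)\le(s+\epsilon+48k\eta)\,dt+dm_\eta,\qquad d\langle m_\eta\rangle\le12k\,dt/N.\tag{13}
$$

**Closing the estimates.** Consider the martingales in (11) and (13), started at zero and stopped at $\tau$, for all sites and for $\eta=4^{-j}$ with $0\le j<p$. Each has quadratic variation at most $36K/N$. Hence all of them stay in $[-\epsilon,\epsilon]$, except with probability at most $2(p+1)|\Omega|e^{-\epsilon^2N/72K}$. We work on this event.

Since $s(0)=k(0)\le\kappa$, (11) gives $s(t)\le\kappa_1\exp\int_0^ts$. The derivative of $\exp(-\int_0^ts)$ is thus at least $-\kappa_1$, and
$$
s(t)\le\frac{\kappa_1}{1-\kappa_1t}\le s_*\qquad(t\le\tau).
$$

Suppose that $j/p\le\tau$ and $k(j/p)\le4^js_*$, as holds for $j=0$. Take $\eta=4^{-j}$. By (12), we have $z_\eta(S_{xx})\le2\cdot4^js_*w_x$ at time $j/p$. On the next interval of length $1/p$, and as long as $k\le4^{j+1}s_*$, (13) bounds the increase of $\log z_\eta$ by
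$$
\frac{s_*+\epsilon+192s_*}p+2\epsilon<\log2.
$$
Since $\|S_{xx}\|<z_\eta(S_{xx})$, the process $k$ cannot reach $4^{j+1}s_*$ on this interval. By induction, $k<K$ on all of $[0,1]$. ∎

### A.3 Construction of the weight

Let $\omega(Y)=\min\{1,(2-k(Y)/K)_+\}$. By (6),
$$
\|R_{xy}\|\le\sqrt{kw_x/w_y},\qquad\|S_{yx}\|\le k\sqrt{w_xw_y}.
$$
Differentiating $S_{xx}$ shows that $k$ has pointwise Lipschitz constant at most $2|\Omega|k^{3/2}$. Therefore $\omega$ is $Cn$-Lipschitz.

The bridge $\beta_t=W_t-tW_1$ is independent of $(Z_1,W_1)$ under $\mathbb P$. We define
$$
\chi(Y)=\mathbb E\min_{t\le1}\omega(tY+\beta_t).
$$
This function is Lipschitz and satisfies $0\le\chi\le\omega$. Its support has the required property by (7).

Write $\omega_*=\min_t\omega(W_t)$. On $\{\omega_*>0\}$ we have $\tau=1$, so for $f$ of at most linear growth,
$$
\mathbb E[M\chi(W)f(V(0))]=\tilde{\mathbb E}[\omega_*f(Z_1)].\tag{14}
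$$
By Lemma 4, $\tilde{\mathbb P}(\omega_*=1)\simeq1$. Taking $f=1$ proves part 1.

For a fixed bridge, the minimum defining $\chi$ is locally constant in $Y$ unless $\max_tk(tY+\beta_t)\in[K,2K]$. By the reverse Fatou lemma, $|\nabla\chi|(Y)$ is at most $Cn$ times the probability of that event. On that event we again have $\tau=1$. Thus
$$
\mathbb E[|M||\nabla\chi|(W)]\le Cn\,\tilde{\mathbb P}\big(\max_tk(W_t)\ge K\big)\simeq0,
$$
which proves part 2.

Finally, by (7) and (9), $\operatorname{tr}R_{t\wedge\tau}$ is a $\tilde{\mathbb P}$-martingale bounded by $Cn$, with mean $N\operatorname{Tr}G$. Since $\tilde{\mathbb P}(\tau<1)\simeq0$, (8) gives
$$
\tilde{\mathbb E}Z_1\simeq-\sigma^2N\operatorname{Tr}G=2e_L.
$$
Moreover, $Z_1$ differs by at most $Cn$ from a centered Gaussian variable of variance $nB(0)$. By Cauchy–Schwarz, truncating it at $-n^2$ and multiplying by $\omega_*$ change its mean negligibly. Now (14) proves part 3. ∎

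## Appendix B. Proof of Theorem 2

In this appendix $b$ is general, and constants may depend on $A$ and $B$.

### B.1 The energy

Let $w\ge0$ be a unit top eigenvector of $G\circ G$. For a small $\theta>0$, put $\theta_x=\theta w_x$ and
$$
a_x=2\big(B'(\theta_x)-B'(0)\big),\qquad\gamma=\sum_x\big(B(0)-B(\theta_x)+\theta_xB'(\theta_x)\big).
$$
Let $a=\operatorname{diag}(a_x)$, so that $0\preceq a\preceq\sigma^2I$. Put $\Pi=\operatorname{Tr}(GaGa)$ and $r_0=\sigma^2\operatorname{Tr}(aG^2)$, and note that $\Pi\le r_0$. As $\theta\to0$,
$$
\gamma\sim b\theta^2/8,\qquad\Pi/2\sim\kappa(A)\,b\theta^2/8.
$$
Since $\kappa(A)>1$, we can fix $\theta$ with $\gamma<\Pi/2$. We then fix $r<r_0$ with
$$
r-\gamma>r_0-\Pi/2>0.\tag{15}
$$
We bound $-H$ separately on $\mathcal U=\{\langle u,au\rangle\ge Nr\}$ and on its complement.

**Outside $\mathcal U$.** For $\lambda>0$, Proposition 1 applied to $A+\lambda a$ gives
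$$
\mathbb E\sup_{\mathcal U^c}(-H)\le\frac N2\Big[\sigma^2\operatorname{Tr}(A+\lambda a)^{-1}+\lambda r\Big]=|e_L|-\frac{N\lambda}2(r_0-r)+O(N\lambda^2).
$$
For small $\lambda$, this is at most $|e_L|-cN$.

**On $\mathcal U$.** The tangent lines to $B$ at the points $\theta_x$ give
$$
\mathbb E(V(u)-V(u'))^2\le2N\gamma+\langle u-u',(\sigma^2-a)(u-u')\rangle.\tag{16}
$$
Take independent standard Gaussian scalars $\zeta_\alpha$ and vectors $g,g_\alpha$. On $\mathbb N\times\mathcal U$, define
$$
Y_{\alpha,u}=-V(u)+\sqrt{N(r-\gamma)}\,\zeta_\alpha,\qquad Y'_{\alpha,u}=\langle f_\alpha,u\rangle,\qquad f_\alpha=(\sigma^2-a)^{1/2}g+a^{1/2}g_\alpha.
$$
The increments of $Y$ are dominated by those of $Y'$. For equal indices $\alpha$, this is the bound used in Proposition 1. For different indices, it follows from (16) and the definition of $\mathcal U$.

Let $(\eta_\alpha)$ be an independent Poisson process of intensity $e^{-y\eta}d\eta$, where $y>0$ is small. Adding independent copies of a variable $\xi$ to its points has the same effect in law as translating the process by $y^{-1}\log\mathbb Ee^{y\xi}$. Apply Sudakov–Fernique, conditionally on the points, with the shift $\eta_\alpha-\frac12\langle u,Au\rangle$. Dropping the constraint $u\in\mathcal U$ for $Y'$, we obtain
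$$
\mathbb E\sup_{\mathcal U}(-H)+\frac{Ny}2(r-\gamma)\le\frac1y\,\mathbb E\log\mathbb E\Big[e^{y\langle f_1,Gf_1\rangle/2}\,\Big|\,g\Big].
$$
The right side is $N$ times a function of $y$ that does not depend on $N$ and is analytic near zero. We have
$$
\mathbb E\langle f_1,Gf_1\rangle=2|e_L|,\qquad\mathbb E\operatorname{Var}\big(\langle f_1,Gf_1\rangle\mid g\big)=N(4r_0-2\Pi).
$$
The right side therefore equals $|e_L|+\frac{Ny}2(r_0-\Pi/2)+O(Ny^2)$. By (15), a small $y$ gives $\mathbb E\sup_{\mathcal U}(-H)\le|e_L|-cN$.

Both suprema have fluctuations $O(\sqrt N)$. Hence $\mathbb EE_*\ge e_L+cN$ for large $N$.

### B.2 Singularity of the laws

For $\lambda>1$, let
$$
E_\lambda=\min_u\big[\tfrac12\langle u,Au\rangle+V(\lambda u)/\lambda\big].
$$
Since $B(0)-B$ is concave and vanishes at zero, the field $V(\lambda\,\cdot)/\lambda$ has smaller increments than $V$. Thus $\mathbb EE_\lambda\ge\mathbb EE_*$. Evaluating this energy at $u^*/\lambda$ and rearranging gives
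$$
\tfrac12\langle u^*,Au^*\rangle\le\frac{\lambda E_*-\lambda^2E_\lambda}{\lambda-1}.
$$
The mean of the right side is at most $-\lambda\,\mathbb EE_*\le\lambda(|e_L|-cN)$. Fix $\lambda$ so close to one that this is at most $|e_L|-cN/2$. By concentration of $E_*$ and $E_\lambda$,
$$
\tfrac12\langle u^*,Au^*\rangle\le|e_L|-cN/4
$$
except with exponentially small probability.

In contrast, $\frac12\langle u^L,Au^L\rangle$ is a sum of $N$ independent copies of a fixed Gaussian quadratic form, and it has mean $|e_L|$. It satisfies the same inequality only with exponentially small probability. This event separates the two laws. ∎
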